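\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mom}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sign}{sign}

\title{On Sharp Spectral Gap Estimates in the Karhunen-Lo\`eve Expansion for Whittle-Mat\'ern Fields with a Sufficiently Smooth Random Range}
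\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Error bounds for the recovery of a Karhunen-Lo\`eve expansion from discretized samples depend on the gaps between the covariance eigenvalues, which are usually assumed rather than derived. We estimate these gaps for the covariance $((1-\Delta)^p+V)^{-\alpha}$, $p\ge1$, $2p\alpha>d$, on a flat torus, or on a bounded convex or $C^2$ domain with Dirichlet conditions, in any dimension $d$. The profile $V$ is Gaussian with covariance $(1-\Delta)^{-\sigma}$, conditioned on $\|V\|_\infty\le\frac12$, and $\sigma$ exceeds a large constant that depends only on $d$. The main result is a level repulsion estimate that is uniform in the index: the $j$-th gap of $(1-\Delta)^p+V$ is smaller than $tj^{-\sigma/d}$ with probability at most $C(t^2+t/j)$. Hence the smallest relative gap among the first $L$ Karhunen-Lo\`eve eigenvalues is, in probability, at least of order $L^{-\gamma}$, where $\gamma=(\sigma+2p)/d+1/2$. This order is attained on almost every flat torus if $2p>d$, and on almost every two-dimensional torus of unit area if $p=1$. In these cases the empirical covariance needs $\varepsilon^{-2}L^{2\gamma}$ samples, up to a power of $\log L$, to recover the first $L$ eigenfunctions with accuracy $\varepsilon$.
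\end{abstract}

\begin{center}
MSC codes: 35P15, 47B80, 60G60, 62H25, 65N25
\end{center}

\section{Introduction}\label{sec:intro}
A Gaussian random field $\kappa$ usually enters a simulation through its truncated Karhunen-Lo\`eve (KL) expansion, i.e.\ through the leading eigenpairs $(\lambda_\ell,\phi_\ell)$ of its covariance operator $\cR$. If $\cR$ is unknown, these eigenpairs have to be computed from data. Griebel, Li and Rieger \cite{GLR} analyzed this task for $L$ modes and $M$ samples given on a finite element mesh of size $h$. Their error bound contains the two functions
\begin{equation}\label{GH}
G^2(L)=\sum_{\ell=1}^L\Big(\frac{\lambda_\ell}{\delta_\ell}\Big)^2,\qquad H(L)=\Big(\frac1{48}\min_{\ell\le L}\delta_\ell\Big)^2,
\end{equation}
where $\delta_\ell=\min\{\lambda_{\ell-1}-\lambda_\ell,\lambda_\ell-\lambda_{\ell+1}\}$ and $\lambda_0=\infty$. The first multiplies the sampling error, and the second restricts both $M$ and $h$. In \cite{GLR} they are evaluated for Brownian motion, where $G^2(L)\approx L^3$ and $H(L)\approx L^{-6}$ (for $d\ge2$ with multiplicities ignored), and their size for other fields is left open. In functional data analysis one commonly postulates $\delta_\ell\gtrsim\lambda_\ell/\ell$, see \cite{HH}. For individual eigenfunctions a dependence on the gaps cannot be avoided. So the cost of recovering KL modes is unknown as long as the gaps are unknown.

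We ask how large the gaps are for a typical member of a standard nonstationary family. Let $\T$ be a flat torus of dimension $d\ge1$ and consider
\begin{equation}\label{model}
\cR=\cL_V^{-\alpha},\qquad \cL_V=(1-\Delta)^p+V\quad\text{on }L^2(\dom),\qquad p\ge1,\quad 2p\alpha>d.
\end{equation}
For $p=1$ this is the Whittle-Mat\'ern field with spatially varying range \cite{LRL}. For $\alpha=1$ the profile $V$ is added to the precision operator of a Mat\'ern field. If $E_1\le E_2\le\dots$ are the eigenvalues of $\cL_V$, then $\lambda_\ell=E_\ell^{-\alpha}$. The following is assumed throughout.

\begin{assumption}\label{A1}
Either $\dom=\T$, or $\dom\subset\R^d$ is a bounded convex or $C^2$ domain whose closure is embedded in $\T$, and $\Delta$ in \eqref{model} carries Dirichlet conditions. Under $\prob$, the profile $V$ is the centered Gaussian field on $\T$ with covariance $(1-\Delta_\T)^{-\sigma}$, where $\sigma\ge\sigma_0(d):=800\,d\,c_1(d)$ and $c_1(d)\ge1$ is the constant of Lemma~\ref{lem:overlap}. By $\prob_*$ we denote $\prob$ conditioned on $\|V\|_\infty\le\frac12$.
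\end{assumption}

The profile then has any Sobolev smoothness below $\sigma-d/2$, and the conditioning makes $\cL_V$ positive. For our optimality statements we need a second assumption. Let $E^0_\xi=(1+|\xi|^2)^p$ for $\xi$ in the frequency lattice of $\T$, and call $\xi\neq0$ \emph{isolated} if $|E^0_{\xi'}-E^0_\xi|\ge4$ for all $\xi'\ne\pm\xi$.

\begin{assumption}\label{A2}
We have $\dom=\T$, and the isolated frequencies have positive lower density.
\end{assumption}

This holds for almost every torus if $2p>d$, and for almost every torus of unit area if $d=2$ and $p=1$, see Lemma~\ref{lem:isolated} in the appendix.

Our main result is Theorem~\ref{thm:repulsion}. Under Assumption~\ref{A1} it gives
\begin{equation}\label{main}
\prob_*\big(E_{j+1}-E_j<t\,j^{-\sigma/d}\big)\le C\Big(t^2+\frac tj\Big)\qquad\text{for all }j\ge1,\ t>0.
\end{equation}
With
\[
\gamma:=\frac{\sigma+2p}{d}+\frac12,
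\]
we deduce in Theorem~\ref{thm:GH} that, in probability,
\begin{equation}\label{mainGH}
G(L)\lesssim L^\gamma\sqrt{\log L},\qquad H(L)\gtrsim\lambda_L^2L^{-2\gamma}.
\end{equation}
If Assumption~\ref{A2} holds as well, both estimates are sharp up to constants, including the logarithm. In that case the empirical covariance needs $\varepsilon^{-2}L^{2\gamma}$ samples for the first $L$ eigenfunctions, up to a factor $\log^3L$ (Corollary~\ref{cor:sampling}). Thus, on these tori, the condition $\delta_\ell\gtrsim\lambda_\ell/\ell$ fails almost surely, and a smoother profile makes the KL modes harder to recover.

Qualitative simplicity of generic spectra goes back to Albert \cite{Albert} and Uhlenbeck \cite{Uhlenbeck}; see \cite{CH} for a recent abstract version, and \cite{Boulard} for the generic failure of uniform separation on planar domains. Minimal gaps for rectangles were studied by number-theoretic methods in \cite{BBRR}. For lattice operators with independent site potentials, spacings are controlled by Minami's estimate \cite{Minami}, which relies on rank-one perturbations. The closest result in the continuum is due to Dietlein and Elgart \cite{DE}. For alloy-type potentials, near the bottom of the spectrum, they bound the probability of a spacing below $\delta$ by a volume factor times $\exp(-|\log\delta|^{1/(9d)})$. Our model is different, and \eqref{main} covers all energies, at the optimal scale and with the quadratic repulsion suggested by the codimension count of von Neumann and Wigner \cite{vNW}. The source of small gaps is classical: time reversal produces nearly double eigenvalues, see \cite{Shnirelman,FKT}. On the circle the gaps are known to follow the Fourier coefficients of the potential \cite{Poeschel}. No such description of the eigenfunctions is available on a general domain, and the proof of \eqref{main} does not use one.

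That proof has three parts. First, $E_1+\dots+E_j$ is a concave function of $V$, and a small gap is an approximate corner of it. Corners are rare, which is the principle behind the isolation lemma \cite{MVV} and the structure of singular sets of convex functions \cite{AAC}. A direct use of this principle loses powers of $j$. We avoid the loss by conditioning on adaptively chosen noisy measurements of $V$, in the spirit of stochastic localization \cite{Eldan}. Second, the resulting bound depends on the number of eigenvalues near $E_j$, and we control this number by applying the bound to itself. Third, quadratic repulsion requires the two eigenfunctions to overlap. An entropy inequality for Helmholtz waves shows that, if they do not, a much smoother potential separates them.

Section~\ref{sec:general} contains the first part, and Section~\ref{sec:split} the other two. In Section~\ref{sec:gaps} we prove \eqref{main}, \eqref{mainGH} and their optimality. Section~\ref{sec:discussion} draws the consequences for sampled KL expansions, and Section~\ref{sec:conclusion} lists what remains open.

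\subsection{Notation and basic facts}
The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend on $\T,\dom,p,\alpha,\sigma$, but on nothing else unless we say so. We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $\|X\|_q=(\E|X|^q)^{1/q}$ for random variables. Functions on $\dom$ are extended by zero to $\T$, and potentials on $\T$ act on $L^2(\dom)$ by restriction. We set $e_\xi=|\T|^{-1/2}e^{i\xi\cdot x}$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\|v\|_{H^\sigma}=\|(1-\Delta_\T)^{\sigma/2}v\|$. Weyl's law and the min-max principle give
\begin{equation}\label{weyl}
E_j(0)\asymp j^{2p/d},\qquad|E_j(V)-E_j(0)|\le\|V\|_\infty .
\end{equation}

The variable $\|V\|_\infty$ has Gaussian tails, and $\|\cdot\|_{H^\sigma}$ is the Cameron-Martin norm of $V$. Suppose that a Gaussian field with Cameron-Martin norm $\|\cdot\|_*$ is observed through a continuous linear map $A$ of finite rank, with independent standard Gaussian noise. Then its conditional law is Gaussian with squared Cameron-Martin norm $\|v\|_*^2+|Av|^2$. In particular, variances do not increase, and the conditional covariance of its image under $A$ is at most the identity.

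\section{Nearly optimal projections: General estimates}\label{sec:general}
In this section and the next we work under $\prob$, fix $j\ge1$, and put
\[
k=j^{1/d},\qquad\beta=k^{-\sigma}.
\]
A \emph{level} is a number $b\in[\beta,j^{-6}]$. The test potentials of level $b$ are
\[
\cT_b=\{v:\T\to\R\ :\ \|v\|_{H^\sigma}\le1,\ \|v\|_\infty\le b\}.
\]
A \emph{trial projection} is a real orthogonal projection $P$ of rank $j$ with range in the form domain of $\cL_0$. Its excess is
\[
\ex_V(P)=\tr(\cL_VP)-(E_1+\dots+E_j)\ge0 .
\]
It vanishes for a projection $P_V$ onto the first $j$ eigenfunctions.

\subsection{Weighted perturbation estimates}
Fix a level $b$. For real $V\in C(\T)$ let $E_*=\frac12(E_j+E_{j+1})$, let $Q_V$ be the spectral projection of $\cL_V$ onto $[E_*-1,E_*+1]$, and define
\[
T_V=\frac{\cL_V-E_*}{b},\quad\Omega_V=(1+|T_V|)^{-1/6},\quad m_V=1+\tr(Q_V\Omega_V),\quad|Z|_V=\frac{\|\Omega_VZ\Omega_V\|}{b}.
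\]
Thus $m_V$ is a weighted count of the eigenvalues near $E_*$, and $|Z|_V$ measures the action of a potential $Z$ near $E_*$. Note that
\begin{equation}\label{tail}
\|(I-Q_V)\Omega_V\|\le b^{1/6}\le1/j .
\end{equation}

\begin{lemma}\label{lem:weighted}
Let $V,Z\in C(\T)$ be real and $|Z|_V\le K$ with $K\ge1$. Then
\begin{align}
|Y|_V&\le CK^{1/2}|Y|_{V+Z}&&\text{for all }Y\in C(\T),\label{compare}\\
|\tr(Z(P-P_V))|&\le\tfrac12\ex_V(P)+3bK^2m_V&&\text{for all trial projections }P.\label{width}
\end{align}
\end{lemma}
\begin{proof}
Write $T=T_V$, $\Omega=\Omega_V$ and $T'=T+Z/b$. In the sense of forms,
\[
\pm Z/b\le K(1+|T|)^{1/3}\le\tfrac12|T|+\eta_0,\qquad\eta_0:=C_0K^{3/2},
\]
with a large constant $C_0$. The eigenvalues of $T$ with indices $j,j+1$ are $\mp g$, where $0\le g\le|T|$. Since $x\mapsto x\pm|x|/2$ is increasing, the corresponding eigenvalues of $T'$ have modulus at most $\frac32g+\eta_0$. Hence $T_{V+Z}=T'-a$ with $|a|\le\frac32g+\eta_0$.

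Let $S=(T-i\eta)^{-1}$ and $S'=(T'-i\eta)^{-1}$. For $\eta\ge\eta_0$ we have $\|\Omega^{-1}S\|\lesssim\eta^{-5/6}$ and $K\|\Omega^{-2}S\|\le\frac12$. The Neumann series therefore gives $\|(S'-S)u\|\lesssim K\eta^{-11/6}\|\Omega^{-1}u\|$. Because $T'S'-TS=i\eta(S'-S)$, we get
\[
\|T'S'u\|\le\|TSu\|+CK\eta^{-5/6}\|\Omega^{-1}u\|,\qquad\eta\ge\eta_0 .
\]
For $\eta<\eta_0$ we use $\|T'S'u\|\le\|u\|$. By the spectral theorem, $\||T|^{1/6}u\|^2=c\int_0^\infty\|TSu\|^2\eta^{-2/3}\,d\eta$, and likewise for $T'$. Consequently,
\[
\|\Omega_{V+Z}^{-1}u\|^2\le\||T'|^{1/6}u\|^2+(1+|a|)^{1/3}\|u\|^2\lesssim\big(\eta_0^{1/3}+K^2\eta_0^{-4/3}\big)\|\Omega^{-1}u\|^2 .
\]
So $\|\Omega_{V+Z}^{-1}\Omega\|^2\lesssim K^{1/2}$, which proves \eqref{compare}.

Now let $\Pi=P-P_V$. In the eigenbasis of $\cL_V$, the diagonal of $\Pi^2$ is $1-P_{ii}$ for $i\le j$ and $P_{ii}$ for $i>j$. This gives the familiar identity $\ex_V(P)=b\tr(|T|\Pi^2)$. Write $\Pi=\sum_i\pi_i\,u_i\otimes u_i$ with at most $2j$ orthonormal vectors and $|\pi_i|\le1$. Since $\|\Omega^{-1}u\|^2\le\|\Omega u\|\|\Omega^{-3}u\|$,
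\[
|\tr(Z\Pi)|\le bK\sum_i|\pi_i|\,\|\Omega^{-1}u_i\|^2\le bK\Big(\sum_i\|\Omega u_i\|^2\Big)^{1/2}\big(\tr((1+|T|)\Pi^2)\big)^{1/2}.
\]
The last sum is at most $2m_V$ by \eqref{tail}. As $T$ has at most $2m_V$ eigenvalues in $[-1,1]$, the trace is at most $2\ex_V(P)/b+2m_V$. Young's inequality yields \eqref{width}.
\end{proof}

\subsection{Adaptive conditioning}
The next lemma shrinks the randomness of $V$ until its action near $E_*$ is of order $b$, up to a power of the count $m_V$, while every test potential remains an available fluctuation. There is no further loss in $j$.

\begin{lemma}\label{lem:condition}
Let $b$ be a level and $q\ge2$. On an extension of the probability space there is a $\sigma$-algebra $\cF$ such that $V$ is conditionally Gaussian given $\cF$, and
\begin{equation}\label{variance}
\operatorname{Var}(l(V)\mid\cF)\ge c\sup_{v\in\cT_b}l(v)^2
\end{equation}
for all continuous linear functionals $l$ on $C(\T)$. If $V'$ is a conditionally independent copy of $V$ given $\cF$, then
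\begin{equation}\label{small}
\big\||V'-V|_V\big\|_q\le C_q\|m_V\|_{3q}^3 .
\end{equation}
\end{lemma}
\begin{proof}
Choose $n$ with $j^{2^{-n}}\le2$. We construct $\cF_0\subset\dots\subset\cF_n=:\cF$. First we observe the real Fourier coefficients of $V$ with $\langle\xi\rangle\le b^{-1/\sigma}$, each with independent noise of variance $b^2$. This generates $\cF_0$. Given $\cF_i$, we draw a conditionally independent copy $V_i$ of $V$ and put
\[
\Theta_i=Q_{V_i}\Omega_{V_i},\qquad A_i(v)=b^{-1}\big(2^{i-n}/m_{V_i}\big)^{1/2}\,\Theta_i^{1/2}v\,\Theta_i^{1/2}.
\]
The map $A_i$ takes values in the real matrices on the range of $Q_{V_i}$, with the Hilbert-Schmidt norm. Let $\cF_{i+1}$ be generated by $\cF_i$, $V_i$ and an observation of $A_i(V)$ with standard Gaussian noise.

By induction, $V$ is Gaussian given $\cF_i$. For $v\in\cT_b$ we have $\tr(\Theta_iv\Theta_iv)\le b^2\tr\Theta_i^2$, hence $|A_i(v)|^2\le2^{i-n}$. So the final squared Cameron-Martin norm of $v$ is at most $2+|\T|$. This proves \eqref{variance}.

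Given $\cF_i$, the Fourier coefficient of $V$ at $\xi$ has standard deviation at most $\min\{b,\langle\xi\rangle^{-\sigma}\}$. Summing over $\xi$ shows that all moments of $\|V_i-V\|_\infty/(bj)$ are bounded, since $b^{-d/\sigma}\le j$. Let $Y=V_{i+1}-V$, and let $\omega_a$ be the eigenvalues of $\Theta_i$. By \eqref{tail}, in the eigenbasis of $\Theta_i$,
\[
|Y|_{V_i}\le\Big(2^{n-i}m_{V_i}\sum_{a,a'}\omega_a\omega_{a'}A_i(Y)_{aa'}^2\Big)^{1/2}+\frac{2\|Y\|_\infty}{bj}.
\]
Given $\cF_{i+1}$, each entry of $A_i(Y)$ is centered Gaussian with variance at most $2$. Moreover $\sum_a\omega_a\le m_{V_i}$, and $V_i$ has the same law as $V$. Minkowski's inequality gives
\[
\big\|1+|Y|_{V_i}\big\|_{2q}\le C_q2^{(n-i)/2}\|m_V\|_{3q}^{3/2}.
\]
Put $K_i=1+|V_i-V|_V$. By \eqref{compare} we have $K_{i+1}\le CK_i^{1/2}(1+|Y|_{V_i})$, so that
\[
\|K_{i+1}\|_q\le C_q2^{(n-i)/2}\|m_V\|_{3q}^{3/2}\|K_i\|_q^{1/2}
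\]
by H\"older's inequality. Iteration yields $\|K_n\|_q\le C_q\|m_V\|_{3q}^3\|K_0\|_q^{2^{-n}}$. Since $\|K_0\|_q\le C_qj$, this proves \eqref{small}.
\end{proof}

\subsection{The probability of an approximate corner}
For $r\in\{1,2\}$, $\delta>0$ and $0<\theta\le1$, let $\cK_r(\delta,b,\theta)$ be the set of all $V$ for which there are trial projections $P_0,\dots,P_r$ with $\ex_V(P_a)<\delta$ for all $a$ and
\begin{equation}\label{corner}
\sup_{v\in\cT_b}\sum_{a=1}^rz_a\tr\big(v(P_a-P_0)\big)\ge\theta b|z|\qquad\text{for all }z\in\R^r .
\end{equation}
Condition \eqref{corner} does not involve $V$. Hence $\cK_r$ is a union of open subsets of $C(\T)$, countably many tuples suffice to cover it, and the projections can be chosen measurably in $V$. Let $\mom(b)=\|m_V\|_{154}$, with $m_V$ taken at level $b$.

\begin{proposition}\label{prop:corner}
Let $b,b'$ be levels and $B=\theta^{-13}(\delta/b)^r\mom(b)^{77}$. Then
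\begin{equation}\label{corner1}
\prob(\cK_r(\delta,b,\theta))\lesssim B .
\end{equation}
If $\delta\le b$, then moreover, for all $u>0$,
\begin{equation}\label{corner2}
\prob\big(\cK_r(\delta,b,\theta)\cap\cK_1(\delta,b',\theta')\big)\lesssim B\Big(\frac{\mom(b)^7}{u}+\prob(\cK_1(ub,b',\theta'))\Big)^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
We may assume $\delta\le b$. Let $\mathcal E$ be the event to be estimated, and take $\cF$ from Lemma~\ref{lem:condition} with $q=154/3$. Let $\bar V=\E[V\mid\cF]$ and $Z_0=V-\bar V$, and let $Z_1,\dots,Z_r$ be conditionally independent copies of $Z_0$. For $x$ in the unit sphere $\Sp^r\subset\R^{r+1}$, the field $V^x=\bar V+\sum_{i=0}^rx_iZ_i$ has the law of $V$. Put
\[
K=1+2\sum_{i=0}^r|Z_i|_V,\qquad W=3bK^2m_V .
\]
Since $Z_0=\E[V-V'\mid\cF,V]$, the bound \eqref{small} holds for $|Z_0|_V$ by Jensen's inequality, and then for all $|Z_i|_V$ by the triangle inequality. Thus
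\begin{equation}\label{W}
\|W/b\|_{22}\le3\|K\|_{154/3}^2\|m_V\|_{154}\lesssim\mom(b)^7 .
\end{equation}
If $\ex_{V^x}(P)<\delta$, then $\ex_V(P)+\tr((V^x-V)(P-P_V))<\delta$. Two applications of \eqref{width} give
\begin{equation}\label{transfer}
\ex_V(P)<4W,\qquad|\tr(Z_i(P-P_V))|\le3W\quad(0\le i\le r).
\end{equation}

If $V^x\in\mathcal E$, let $P_0(x),\dots,P_r(x)$ be the projections chosen for $V^x\in\cK_r(\delta,b,\theta)$, and define
\[
w_a(x)=\big(\tr(Z_i(P_a(x)-P_V))\big)_{i=0}^r\in[-3W,3W]^{r+1}.
\]
We call $x$ \emph{marked} if $V^x\in\mathcal E$ and
\begin{equation}\label{marked}
\max_{1\le a\le r}|(w_a(x)-w_0(x))\cdot e|\ge c_0\theta b|e|\qquad\text{for all }e\perp x .
\end{equation}
Fix $x$ and condition on $\cF$ and $V^x$. As $e$ runs through an orthonormal basis of $x^\perp$, the fields $\sum_ie_iZ_i$ are independent, each with the conditional law of $Z_0$ given $\cF$. By \eqref{variance} and \eqref{corner}, the $r\times r$ matrix in \eqref{marked} thus has independent centered Gaussian columns with a common covariance of at least $c\theta^2b^2I$. For small $c_0$ it follows that $\prob(x\text{ is marked})\ge\frac12\prob(\mathcal E)$.

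Next we bound the measure of the marked set for a fixed realization. Let $\rho=c'\theta b$ with a small constant $c'$. Divide $\Sp^r$ into sets of diameter at most $\rho/W$, and $[-3W,3W]^{r+1}$ into sets of diameter at most $\rho$. Classify the marked points by the sets that contain $x,w_0(x),\dots,w_r(x)$. Since $r+(r+1)^2\le11$, we need $\lesssim(W/\rho)^{11}$ classes. Let $x,x'$ be in one class. Adding the inequalities
\[
\tr\big(\cL_{V^x}(P_a(x)-P_{a'}(x'))\big)<\delta,\qquad\tr\big(\cL_{V^{x'}}(P_{a'}(x')-P_a(x))\big)<\delta
\]
gives $(w_a(x)-w_{a'}(x'))\cdot(x-x')<2\delta$ for all $a,a'$. Hence
\[
|(w_a(x)-w_0(x))\cdot(x-x')|\le2\delta+\rho|x-x'| .
\]
Now $x-x'=e+\frac12|x-x'|^2x$ with $e\perp x$ and $|e|\ge\frac12|x-x'|$. By \eqref{marked} and $W|x-x'|\le\rho$ we get $\frac12c_0\theta b|x-x'|\le2\delta+C\rho|x-x'|$. So each class has diameter $\lesssim\delta/(\theta b)$, and the marked set has measure $\lesssim\theta^{-13}(\delta/b)^r(W/b)^{11}$.

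Fubini's theorem, the Cauchy-Schwarz inequality and \eqref{W} now give $\prob(\mathcal E)\lesssim B\,\prob(\mathcal N)^{1/2}$ for every event $\mathcal N$ outside of which no point is marked. This proves \eqref{corner1}. For \eqref{corner2}, the first inequality in \eqref{transfer} allows the choice $\mathcal N=\{4W>ub\}\cup\{V\in\cK_1(ub,b',\theta')\}$, and Markov's inequality completes the proof.
\end{proof}

\section{Splitting of eigenvalues by smooth potentials}\label{sec:split}
\subsection{Clusters}
Let $n(\eta)$ be the number of eigenvalues in $[E_*-\eta,E_*+\eta]$. If it is nonzero, both $E_j$ and $E_{j+1}$ are counted. By \eqref{weyl}, $n(1)\lesssim j+\|V\|_\infty^d$. On the event $\mathcal U=\{\|V\|_\infty\le k\}$ we thus have $n(1)\le C_1j$ with a constant $C_1\ge1$. On $\mathcal U$, the normalized eigenfunctions counted by $n(1)$ also satisfy $\|(1-\Delta)^{p/2}\phi\|\lesssim k^p$, and therefore $\|\nabla\phi\|\lesssim k$.

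We show that larger clusters are split by smoother potentials. The use of the kinetic energy to exclude a scalar action of all local potentials follows \cite{DE}.

\begin{lemma}\label{lem:cluster}
Let $V\in\mathcal U$, $0<\eta\le1$ and $n(\eta)\ge f$ for an integer $f\ge2$. Then $V\in\cK_1(2f\eta,b,cf^{-2})$ for every level $b\le\beta f^{\sigma/d}$.
\end{lemma}
\begin{proof}
Choose $f$ consecutive indices, including $j$ and $j+1$, that are counted by $n(\eta)$. Let $F$ be the span of the corresponding eigenfunctions $\phi_i$. Put $s=\lfloor(f/2)^{1/d}\rfloor$ and $N=\lceil C'k/s\rceil$ with a large constant $C'$. Divide $\T$ into $N^d$ congruent parallelepipeds, and let $\chi_Q\ge0$ be a standard smooth partition of unity subordinate to their doubles $Q$. Let $B_Q$ be the compression of $\chi_Q$ to $F$.

Divide each $Q$ into $s^d$ congruent pieces. The functions in $F$ with mean zero on all pieces form a subspace of dimension at least $f/2$. Taking the trace of $B_Q$ over this subspace and applying Poincar\'e's inequality, we get
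\[
\frac f2\,\lambda_{\min}(B_Q)\lesssim(C'k)^{-2}\sum_i\int_Q|\nabla\phi_i|^2 .
\]
Thus $\sum_Q\lambda_{\min}(B_Q)\le\frac12$ for large $C'$, whereas $\sum_Q\lambda_{\max}(B_Q)\ge1$ because $\sum_QB_Q=I$. So the traceless parts satisfy $\sum_Q\|B_Q^0\|\ge\frac14$, and one of the $f^2$ matrix entries has $\sum_Q|(B_Q^0)_{ii'}|\ge1/(4f^2)$. With suitable signs, the compression of $v=\sum_Q\pm\chi_Q$ to $F$ then has orthonormal eigenvectors $u_0,u_1$ with $\int v(u_1^2-u_0^2)\ge1/(4f^2)$. Moreover $\|v\|_\infty\le1$ and $\|v\|_{H^\sigma}\lesssim N^\sigma\lesssim k^\sigma f^{-\sigma/d}\le1/b$. Hence $cbv\in\cT_b$.

Suppose that $g$ of the chosen indices are at most $j$, so that $1\le g\le f-1$. Let the range of $P_a$, $a=0,1$, be spanned by the eigenfunctions below the chosen indices, by $u_a$, and by $g-1$ fixed orthonormal vectors in $F\cap\{u_0,u_1\}^\perp$. Then $\ex_V(P_a)\le2g\eta<2f\eta$, and \eqref{corner} holds with $\theta=cf^{-2}$.
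\end{proof}

Proposition~\ref{prop:corner} and Lemma~\ref{lem:cluster} bound $\mom$ in terms of itself, and this bound closes.

\begin{proposition}\label{prop:linear}
For every level $b$ we have $\mom(b)^{77}\lesssim(b/\beta)^{1/2}$. In particular, $\mom(\beta)\lesssim1$ and
\begin{equation}\label{linear}
\prob(\cK_1(\delta,b,\theta))\lesssim\theta^{-13}\frac{\delta}{\sqrt{b\beta}} .
\end{equation}
\end{proposition}
\begin{proof}
Let $A=\sup_b(\beta/b)^{1/2}\mom(b)^{77}$, the supremum being taken over all levels. Then $1\le A<\infty$, because $1\le m_V\le1+n(1)$. For $2\le f\le C_1j$, the number $b_f=\beta\max\{1,f/C_1\}^{\sigma/(2d)}$ is a level admitted in Lemma~\ref{lem:cluster}. By \eqref{corner1}, for $\eta\le1$,
\[
\prob(\mathcal U\cap\{n(\eta)\ge f\})\lesssim f^{27}\frac{\eta}{b_f}A\Big(\frac{b_f}{\beta}\Big)^{1/2}\lesssim A\frac\eta\beta f^{27-\sigma/(4d)}\le A\frac\eta\beta f^{-173}.
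\]
The Gaussian tails of $\|V\|_\infty$ give $\E[n(1)^{154}\mathbf 1_{\mathcal U^c}]\lesssim1$. Hence $\E[n(\eta)^{154}]\lesssim A\eta/\beta$ for $\beta\le\eta\le1$. Since $m_V\lesssim1+\sum_{i\ge0}2^{-i/6}n(\min\{2^ib,1\})$, we obtain $\mom(b)\lesssim(Ab/\beta)^{1/154}$. This means $A\lesssim A^{1/2}$, so $A\lesssim1$. Now \eqref{linear} follows from \eqref{corner1}.
\end{proof}

\subsection{Pairs}
A potential couples two eigenfunctions $\phi,\psi$ through the product $\phi\psi$, which may be very small. To handle this case we use that eigenfunctions are nearly monochromatic.

\begin{lemma}\label{lem:shell}
Let $j$ be large, $\|V\|_\infty\le\frac12$ and $E_{j+1}-E_j\le1$. Define $k_0\asymp k$ by $(1+k_0^2)^p=E_j$. Let $u$ be real and normalized in the span of $\phi_j,\phi_{j+1}$, and let $u_{\rm out}$ be the part of its Fourier series with $\big||\xi|-k_0\big|>k^{3/4}$. Then $\|u_{\rm out}\|\lesssim k^{-1/4}$.
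\end{lemma}
\begin{proof}
We have $\|((1-\Delta)^p-E_j)u\|\le2$. As $p\ge1$, the spectral theorem gives $\|g\|\le2$ for $g=(\Delta+k_0^2)u$ in $\dom$. This settles the case $\dom=\T$. Otherwise $u\in H^2\cap H^1_0(\dom)$, see \cite{Grisvard}. For a smooth vector field $X$ with $X\cdot n\ge c$ on $\partial\dom$, where $n$ is the outer normal, Rellich's identity yields
\[
\int_{\partial\dom}(X\cdot n)|\partial_nu|^2=\int_\dom\Big(2gX\cdot\nabla u+2\nabla u\cdot DX\nabla u+(k_0^2u^2-|\nabla u|^2)\operatorname{div}X\Big)\lesssim k^2 .
\]
Let $w=(\Delta_\T+k_0^2)^{-1}u_{\rm out}$. Then $k\|w\|+\|\nabla w\|\lesssim k^{-3/4}\|u_{\rm out}\|$, and the multiplicative trace inequality gives $\|w\|_{L^2(\partial\dom)}\lesssim k^{-5/4}\|u_{\rm out}\|$. By Green's formula,
\[
\|u_{\rm out}\|^2=\int_\dom gw-\int_{\partial\dom}w\,\partial_nu\lesssim k^{-1/4}\|u_{\rm out}\| .\qedhere
\]
\end{proof}

The next lemma says that two such waves either overlap, or can be told apart at a scale of many wavelengths.

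\begin{lemma}[Overlap or separation]\label{lem:overlap}
There is $c_1=c_1(d)\ge1$ such that the following holds for all sufficiently large $y$ and all $k_1\ge y$. Let $\phi,\psi$ be real and normalized in $L^2(\T)$, with frequencies in $\{(1-y^{-c_1})k_1\le|\xi|\le k_1\}$. Then at least one of the following is true.
\begin{itemize}
\item[(i)] $\int|\phi\psi|\ge y^{-c_1}$.
\item[(ii)] There is a real $v$ with $\|v\|_\infty\le1$, $\|v\|_{H^\sigma}\lesssim(k_1/\sqrt y)^\sigma$ and $\int v(\phi^2-\psi^2)\ge y^{-c_1}$.
\end{itemize}
\end{lemma}
\begin{proof}
We will take $c_1\ge3d+5$, and write $\epsilon=y^{-c_1}$. Let $d\omega$ be the uniform probability measure on $\Sp^{d-1}$, and let $I(t)=\int e^{-2t(1-\omega_1)}d\omega$, so that $I(t)\asymp t^{-(d-1)/2}$ for $t\ge1$. Define
\[
\Phi_\omega^t=\sum_\xi\hat\phi(\xi)e^{-t(1-\omega\cdot\xi/k_1)}e_\xi,\qquad\nu_\phi=\frac1{I(y)}\int|\Phi^y_\omega|^2d\omega,
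\]
and define $\nu_\psi$ likewise. By Parseval's identity, $\int\nu_\phi\ge e^{-2y\epsilon}\ge\frac12$.

We first prove the entropy inequality
\begin{equation}\label{entropy}
\int\nu_\phi\log^+\frac{\nu_\phi}{\phi^2}\le C_2\log y,\qquad C_2=C_2(d).
\end{equation}
For fixed $x$ and $\omega$, the function $z\mapsto e^{iz}\phi(x-z\omega/k_1)$ is bounded and holomorphic in the upper half-plane, and its modulus at $s+it$ is $|\Phi^t_\omega(x-s\omega/k_1)|$. Let $\mathcal P_\omega f(x)$ be the average of $f(x-s\omega/k_1)$ over $s$ with respect to the Poisson kernel of height $y/2$. This is a convolution on $\T$ with a symmetric probability measure. By subharmonicity,
\[
\log|\Phi_\omega^{y/2}|^2\le\mathcal P_\omega\log\phi^2,\qquad|\Phi^y_\omega|^2\le\mathcal P_\omega|\Phi_\omega^{y/2}|^2 .
\]
Hence $\tilde\nu=I(y)^{-1}\int\mathcal P_\omega|\Phi^{y/2}_\omega|^2d\omega$ satisfies $\tilde\nu\ge\nu_\phi$, and $\int\tilde\nu\le I(y/2)/I(y)\le C(d)$. The first inequality and the convexity of $t\log t$ give
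\[
\int\tilde\nu\log\phi^2\ge\frac1{I(y)}\iint|\Phi^{y/2}_\omega|^2\log|\Phi^{y/2}_\omega|^2\,dx\,d\omega\ge\int\tilde\nu\log(I(y)\tilde\nu).
\]
So $\int\tilde\nu\log(\tilde\nu/\phi^2)\le C(d)\log(1/I(y))$. The negative part of this integrand is at most $\phi^2$, and \eqref{entropy} follows.

Suppose that $\int|\nu_\phi-\nu_\psi|\le\frac12$. Then $\mu=\min\{\nu_\phi,\nu_\psi\}$ has mass at least $\frac14$, and \eqref{entropy} for $\phi$ and $\psi$ gives $\int\mu\log(\mu/|\phi\psi|)\le C_2\log y$. By Jensen's inequality, $\int|\phi\psi|\ge\frac14y^{-4C_2}$. This is (i) if $c_1\ge4C_2+1$.

For the remaining case we show that $\nu_\phi$ is almost a mollification of $\phi^2$. We have
\[
\nu_\phi=\sum_{\xi,\xi'}\hat\phi(\xi)\overline{\hat\phi(\xi')}\,e_\xi\overline{e_{\xi'}}\,J\Big(\frac{|\xi+\xi'|^2}{k_1^2}\Big),\qquad J(\rho)=\frac{e^{-2y}}{I(y)}\int\cosh(y\omega_1\sqrt\rho)\,d\omega .
\]
The function $J$ is entire, and for $-4\le\rho\le4$
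\begin{equation}\label{J}
|J^{(n)}(\rho)|\le y^{2n}/I(y),\qquad|J(\rho)|\lesssim e^{-cy(4-\rho)} .
\end{equation}
The first bound follows from the power series. The second follows from $J(\rho)=e^{-y(2-\sqrt\rho)}I(y\sqrt\rho/2)/I(y)$ for $\rho\ge1$, and from $|J(\rho)|\le e^{-y}/I(y)$ for $\rho\le1$.

Fix a smooth radial cutoff $\chi$ that equals $1$ on $|\zeta|\le2$ and vanishes for $|\zeta|^2\ge8$. Let $\mathcal J_n$ be the Fourier multiplier with symbol $J^{(n)}(4-|\zeta|^2/k_1^2)\chi(\zeta/k_1)$. Estimating $d+1$ derivatives of the rescaled symbol by \eqref{J}, we see that the kernel of $\mathcal J_n$ has $L^1$ norm at most $y^{2n+3d+2}$. With $a(\xi)=2(1-|\xi|^2/k_1^2)\in[0,4\epsilon]$, the parallelogram law reads
\[
|\xi+\xi'|^2/k_1^2=4-|\xi-\xi'|^2/k_1^2-a(\xi)-a(\xi').
\]
Expand $J$ in powers of $a(\xi)+a(\xi')$. By the binomial formula and the Cauchy-Schwarz inequality, the term of order $n$ is $\mathcal J_n/n!$ applied to a function of $L^1$ norm at most $(8\epsilon)^n$. Therefore
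\[
\int|\nu_\phi-\mathcal J_0(\phi^2)|\le y^{3d+2}\big(e^{8\epsilon y^2}-1\big)\le\tfrac18,
\]
and likewise for $\psi$. If $\int|\nu_\phi-\nu_\psi|>\frac12$, then $f=\mathcal J_0(\phi^2-\psi^2)$ has $\int|f|\ge\frac14$. The function $v=y^{-3d-2}\mathcal J_0(\sign f)$ then satisfies (ii), where the $H^\sigma$ bound comes from the second estimate in \eqref{J}.
\end{proof}

\section{Analysis of the spectral gaps}\label{sec:gaps}
We now study the normalized gaps $X_j=j^{\sigma/d}(E_{j+1}-E_j)$.

\subsection{Level repulsion}
\begin{theorem}\label{thm:repulsion}
Let Assumption~\ref{A1} hold. Then $\prob_*(X_j<t)\le C(t^2+t/j)$ for all $j\ge1$ and $t>0$.
\end{theorem}
\begin{proof}
We may assume $t\le1$. Put $\delta=t\beta$ and $\mathcal E=\{\|V\|_\infty\le\frac12,\ E_{j+1}-E_j<\delta\}$. Since $\prob(\|V\|_\infty\le\frac12)>0$, it suffices to bound $\prob(\mathcal E)$. Lemma~\ref{lem:cluster} with $f=2$ and \eqref{linear} give
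\begin{equation}\label{lineargap}
\prob(\mathcal E)\lesssim t,
\end{equation}
which settles bounded $j$. For large $j$, let $y$ run through the powers of two between a large constant and $k^{1/(8c_1)}$, and call the extreme values $y_0$ and $y_1$. Then $b_y=\beta y^{\sigma/2}$ is a level. We claim that, for each $y$,
\begin{equation}\label{dichotomy}
\mathcal E\subset\mathcal A_y\cup\mathcal B_y,\qquad\mathcal A_y=\cK_2(\delta,\beta,cy^{-c_1}),\quad\mathcal B_y=\cK_1(\delta,b_y,cy^{-c_1}).
\end{equation}

Let $V\in\mathcal E$, and let $F$ be the real span of $\phi_j,\phi_{j+1}$. For a unit vector $u\in F$, the projection $P[u]$ onto the span of $\phi_1,\dots,\phi_{j-1},u$ has excess less than $\delta$. By Lemma~\ref{lem:shell}, every orthonormal basis $\phi,\psi$ of $F$ lies within $Ck^{-1/4}$ of a pair $\tilde\phi,\tilde\psi$ to which Lemma~\ref{lem:overlap} applies with $k_1=k_0+k^{3/4}$. This error is negligible, since $y^{-c_1}\ge k^{-1/8}$.

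If (ii) holds for some basis, then $cb_yv\in\cT_{b_y}$, and $P[\psi],P[\phi]$ show that $V\in\mathcal B_y$. Otherwise (i) holds for every basis. Applying the multiplier $\chi(\zeta/k_1)$ to $\sign(\tilde\phi\tilde\psi)$, we then obtain for every basis a function $v$ with $c\beta v\in\cT_\beta$ and $\int v\phi\psi\ge\frac12y^{-c_1}$. Take $P_0=P[\phi_j]$, $P_1=P[\phi_{j+1}]$ and $P_2=P[(\phi_j+\phi_{j+1})/\sqrt2]$. The operator $\sum_az_a(P_a-P_0)$ is symmetric and traceless on $F$, with norm $\rho\asymp|z|$. So it equals $\rho(\phi\otimes\psi+\psi\otimes\phi)$ for some orthonormal basis of $F$. Hence $V\in\mathcal A_y$, and \eqref{dichotomy} is proved.

Considering the largest $y$ with $V\in\mathcal B_y$, if there is one, we infer
\[
\mathcal E\subset\mathcal A_{y_0}\cup\mathcal B_{y_1}\cup\bigcup_{y<y_1}(\mathcal A_{2y}\cap\mathcal B_y).
\]
By \eqref{corner1} and Proposition~\ref{prop:linear}, $\prob(\mathcal A_{y_0})\lesssim t^2$ and $\prob(\mathcal B_{y_1})\lesssim t\,y_1^{13c_1-\sigma/4}\lesssim t/j$. Finally, \eqref{corner2} with $u=y^{\sigma/8}$ and \eqref{linear} give
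\[
\prob(\mathcal A_{2y}\cap\mathcal B_y)\lesssim t^2y^{13c_1}\big(u^{-1}+u\,y^{13c_1-\sigma/4}\big)^{1/2}\lesssim t^2y^{20c_1-\sigma/16}.
\]
As $\sigma\ge800c_1$, these terms sum to at most $Ct^2$.
\end{proof}

\subsection{Small gaps on tori}
\begin{proposition}\label{prop:torus}
Let Assumptions~\ref{A1} and \ref{A2} hold. There is $c_2>0$, and for every $\tau>0$ there is $c_\tau>0$, such that for all sufficiently large $L$, with $\prob_*$-probability at least $1-\tau$,
\begin{equation}\label{smallgaps}
\min_{c_2L\le j<L}X_j\le c_\tau^{-1}L^{-1/2},\qquad\sum_{c_2L\le j<L}X_j^{-2}\ge c_\tau L\log L .
\end{equation}
Moreover, $\prob_*$-almost surely the minimum is at most $L^{-1/2+o(1)}$ along the powers of two.
\end{proposition}
\begin{proof}
Write $V=\sum_\zeta V_\zeta e^{i\zeta\cdot x}$ and fix an integer $n$ with $\frac34\sigma+1\le n<\sigma-d$. Then $N(V)=\sum_\zeta\langle\zeta\rangle^n|V_\zeta|$ is finite almost surely. It suffices to work on the event $\{\|V\|_\infty\le\frac12,\ N(V)\le N_0\}$ for a fixed $N_0$, on which all constants except $c_2$ may depend.

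By Assumption~\ref{A2} and \eqref{weyl}, there are $k\asymp L^{1/d}$ and a set $\Xi$ of $\gtrsim L$ isolated frequencies with $k\le|\xi|\lesssim k$, such that the two eigenvalues of $\cL_V$ near each $E^0_\xi$ have indices in $[c_2L,L]$. Let $g_\xi$ be their distance. After thinning $\Xi$, the points $\pm\xi$, $\xi\in\Xi$, are separated by a large constant $\rho$. Split $V=V^\flat+V^\sharp$ into the frequencies $|\zeta|\le k$ and $|\zeta|>k$. Then $\|V^\sharp\|_\infty\lesssim k^{-n}$, and for large $L$
\begin{equation}\label{flat}
\|V^\flat\|_\infty\le\tfrac35,\qquad N(V^\flat)\le N_0 .
\end{equation}

Fix $\xi\in\Xi$. For a complex potential $U$ with $\|U\|_\infty\le1$, let $P(U)$ be the Riesz projection of $\cL_U$ for the circle of radius $2$ around $E^0_\xi$. Both $P(U)$ and $B(U)=(\cL_U-E^0_\xi)P(U)$ are holomorphic in $U$, with norm at most $4$. Translation covariance gives
\[
\big(P(V^\flat(\cdot+x))e_\xi,e_{-\xi}\big)=e^{-2i\xi\cdot x}\big(P(V^\flat)e_\xi,e_{-\xi}\big),
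\]
and the same identity for $B$. As in the argument of Combes and Thomas \cite{CT}, we continue these identities to $x=is\xi/|\xi|$ with $s=(n-1)k^{-1}\log k$. The translated potential stays in the unit ball, because $\sup_{|\zeta|\le k}\langle\zeta\rangle^{-n}(e^{s|\zeta|}-1)\to0$. Indeed, $s\sqrt k\to0$, and $e^{s|\zeta|}\le|\zeta|^{n-1}$ for $\sqrt k\le|\zeta|\le k$. It follows that both matrix elements at $V^\flat$ are $O(k^{2-2n})=O(k^{-3\sigma/2})$.

Let $u_\xi=P(V^\flat)e_\xi$. Since $\|(\cL_{V^\flat}-E^0_\xi)e_\xi\|\le\frac35$ and $\xi$ is isolated, $\|u_\xi-e_\xi\|\le\frac15$. The functions $u_\xi$ and $\bar u_\xi=P(V^\flat)e_{-\xi}$ span the range of $P(V^\flat)$, have equal norms, and are orthogonal up to $O(k^{-3\sigma/2})$. In this basis, the form of $\cL_V-E^0_\xi$ has equal diagonal entries, and its off-diagonal entry is $\int V^\sharp u_\xi^2+O(k^{-3\sigma/2})$. First-order perturbation theory for the isolated pair has error $O(\|V^\sharp\|_\infty^2)$. Hence
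\begin{equation}\label{doublet}
k^\sigma g_\xi\lesssim|Y_\xi|+L^{-1},\qquad Y_\xi=k^\sigma\int V^\sharp u_\xi^2 .
\end{equation}

We now condition, under $\prob$, on a realization of $V^\flat$ that satisfies \eqref{flat}. Then $(Y_\xi)_{\xi\in\Xi}$ is a centered Gaussian vector. Write $u_\xi=e^{i\xi\cdot}w_\xi$. Differentiating $w_\xi(\cdot+x)=e^{-i\xi\cdot}P(V^\flat(\cdot+x))e_\xi$ in $x$ gives $\|w_\xi\|_{H^n}\lesssim1$. Therefore $|\int w_\xi^2e^{i\zeta\cdot x}dx|\lesssim\langle\zeta\rangle^{-n}$, while $|\int w_\xi^2|\ge\frac12$. In particular the $Y_\xi$ have bounded variances. For complex $a_\xi$ and $f=\operatorname{Re}\sum_\xi a_\xi u_\xi^2$, diagonal dominance for large $\rho$ gives
\[
\operatorname{Var}\Big(\operatorname{Re}\sum_\xi a_\xi Y_\xi\Big)\gtrsim\sum_{\zeta\in\pm2\Xi}|\hat f(\zeta)|^2\gtrsim\sum_\xi|a_\xi|^2 .
\]
So in law $Y_\xi=Y'_\xi+cY''_\xi$, where the $Y''_\xi$ are independent standard complex Gaussian variables and $Y'$ is an independent centered Gaussian vector with bounded variances.

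Let $T\ge1$. By Markov's inequality, at least half of the $|Y'_\xi|$ are at most $T$, except with probability $Ce^{-cT^2}$. Given such a $Y'$, we have $\gtrsim L$ independent variables $Y_\xi$ with densities at least $a=ce^{-CT^2}$ on the unit disc. Thus, for $1\le u\le L^{1/2}$,
\[
\prob\big(\min_\xi|Y_\xi|>uL^{-1/2}\bigm|V^\flat\big)\le Ce^{-cT^2}+e^{-cau^2}.
\]
With \eqref{doublet}, large constants $T$ and $u$ give the first part of \eqref{smallgaps}. The choice $u=L^\epsilon$, $T^2=c'\epsilon\log L$ with small $c'$ and the Borel-Cantelli lemma give the almost sure statement. Finally, for fixed $T$ and such a $Y'$, Chernoff's inequality shows that with probability $1-o(1)$ each annulus $2^{-i-1}<|z|\le2^{-i}$, $1\le4^i\le L^{1/2}$, contains $\gtrsim aL4^{-i}$ of the $Y_\xi$. Each of these $\asymp\log L$ annuli contributes $\gtrsim aL$ to the sum in \eqref{smallgaps}.
\end{proof}

\subsection{The order of $G$ and $H$}
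\begin{theorem}\label{thm:GH}
Let Assumption~\ref{A1} hold and $\gamma=(\sigma+2p)/d+1/2$. For every $\tau>0$ there is $C_\tau$ such that for all sufficiently large $L$, with $\prob_*$-probability at least $1-\tau$,
\begin{equation}\label{final}
\min_{\ell\le L}\frac{\delta_\ell}{\lambda_\ell}\ge C_\tau^{-1}L^{-\gamma},\qquad G(L)\le C_\tau L^\gamma\sqrt{\log L},\qquad H(L)\ge C_\tau^{-1}\lambda_L^2L^{-2\gamma}.
\end{equation}
Moreover, $\prob_*$-almost surely,
\begin{equation}\label{finalas}
G(L)\le L^{\gamma+o(1)},\qquad H(L)\ge\lambda_L^2L^{-2\gamma+o(1)} .
\end{equation}
If Assumption~\ref{A2} holds as well, then so do the reverse inequalities in \eqref{final}, with $C_\tau$ replaced by $C_\tau^{-1}$, and \eqref{finalas} holds with equality.
\end{theorem}
\begin{proof}
By \eqref{weyl} and the mean value theorem, $\lambda_j\asymp j^{-2p\alpha/d}$ and
\begin{equation}\label{relative}
\frac{\lambda_j-\lambda_{j+1}}{\lambda_j}\asymp j^{1/2-\gamma}X_j .
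\end{equation}
Theorem~\ref{thm:repulsion} and a union bound give $\prob_*(\min_{j\le L}X_j<uL^{-1/2})\lesssim u$ for $u\le1$. This proves the first and third inequalities in \eqref{final}. It also shows that $\min_{j\le L}X_j\ge1/L$, except with probability $O(L^{-1/2})$. Furthermore,
\[
\sum_{j\le L}\E_*\min\{X_j^{-2},L^2\}\lesssim\sum_{j\le L}\Big(1+\int_{1/L}^1\Big(t^2+\frac tj\Big)\frac{dt}{t^3}\Big)\lesssim L\log L .
\]
Since $G^2(L)\lesssim L^{2\gamma-1}\sum_{j\le L}X_j^{-2}$, Markov's inequality gives the second inequality. If we allow an additional factor $L^\epsilon$, all failure probabilities are summable over the powers of two. As $G$ and $H$ are monotone, \eqref{finalas} follows. The reverse inequalities follow from \eqref{relative} and Proposition~\ref{prop:torus}.
\end{proof}

\section{Discussion}\label{sec:discussion}
We return to the recovery problem. Draw $V$ from $\prob_*$, and then independent samples $\kappa_1,\dots,\kappa_M$ of the centered Gaussian field with covariance \eqref{model}. As in \cite{GLR}, we observe only $\Pi_h\kappa_m$, where $\Pi_h$ is the $L^2$ projection onto a finite element space with $\|v-\Pi_hv\|\lesssim h\|v\|_{H^1}$. Let $\phi_\ell^{(h;M)}$ be the ordered, normalized eigenfunctions of
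\[
\cR^{(h;M)}=\frac1M\sum_{m=1}^M\Pi_h\kappa_m\otimes\Pi_h\kappa_m,\qquad\text{and set}\quad\operatorname{err}(L,h,M)=\max_{\ell\le L}\min_\pm\|\phi_\ell^{(h;M)}\pm\phi_\ell\| .
\]
The value $h=0$ stands for undiscretized samples. Theorem~\ref{thm:GH} leads to conditions on $L,h,M$ that contain no unknown spectral quantity. The proof is given in the appendix.

\begin{corollary}\label{cor:sampling}
Let Assumption~\ref{A1} hold, let $0<s<\min\{1,p\alpha-d/2\}$ and $\tau>0$. There is $C=C(s,\tau)$ such that, for all sufficiently large $L$ and $0<\varepsilon\le\frac14$, the conditions
\[
M\ge C\varepsilon^{-2}L^{2\gamma}\log^3L,\qquad h^s\le C^{-1}\varepsilon L^{-\gamma-2p\alpha/d}
\]
imply $\operatorname{err}(L,h,M)\le\varepsilon$ with probability at least $1-\tau$. If Assumption~\ref{A2} holds as well, $L$ is sufficiently large and $L\le M\le c\,\varepsilon^{-2}L^{2\gamma}$, then $\operatorname{err}(L,0,M)>\varepsilon$ with probability at least $\frac14$.
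\end{corollary}

As an example, consider the planar Whittle field, i.e.\ $d=2$, $p=1$ and $\alpha=2$, with $\sigma\ge\sigma_0(2)$. It has the same eigenvalue decay $\lambda_\ell\asymp\ell^{-2}$ as univariate Brownian motion. On almost every torus of unit area we find, in probability,
\[
G^2(L)\asymp L^{\sigma+3}\log L,\qquad H(L)\asymp L^{-\sigma-7},
\]
in place of $L^3$ and $L^{-6}$. On a bounded convex or $C^2$ planar domain, neither function is worse than this. Note also that $\gamma$ does not depend on $\alpha$. The sample size is governed by the smoothness of the profile and by the order of $\cL_V$, and not by the power that sets the smoothness of the field.

\section{Concluding remarks}\label{sec:conclusion}
For Whittle-Mat\'ern type fields with a sufficiently smooth Gaussian profile we have proved level repulsion at the scale $j^{-\sigma/d}$, uniformly in $j$. This bounds the gap functions of \cite{GLR} on tori and on convex or $C^2$ domains, and it determines their order on tori that satisfy Assumption~\ref{A2}. The linear estimate \eqref{lineargap} uses only \eqref{weyl} and the gradient bound for eigenfunctions. It therefore remains true if $\Delta$ is replaced by a symmetric, uniformly elliptic divergence-form operator with bounded measurable coefficients.

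Three limitations remain. The threshold $\sigma_0(d)$ is large and has not been optimized, and we make no claim below it. Optimality is proved only under Assumption~\ref{A2}, and other geometries may have much larger gaps. Finally, the lower bound in Corollary~\ref{cor:sampling} concerns the empirical covariance; an estimator that exploits the form \eqref{model} may need fewer samples.

\appendix
\section{Appendix}
\begin{lemma}\label{lem:isolated}
Let $\dom=\T$. Assumption~\ref{A2} holds for almost every flat torus if $2p>d$, and for almost every flat torus of unit area if $d=2$ and $p=1$.
\end{lemma}
\begin{proof}
For $d=1$ the gaps between distinct values $E^0_\xi$ tend to infinity. Let $2p>d\ge2$. Write $|\xi|^2=z^TAz$ with $z\in\mathbb Z^d$, and let $A$ range over a compact set of positive definite matrices. If $z\neq0$ is not isolated, then $|(z-z')^TA(z+z')|\lesssim|z|^{2-2p}$ for some $z'\ne\pm z$ with $|z'|\lesssim|z|$. The Lebesgue measure of the set of such $A$ is
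\[
\lesssim\sum_{z'}\frac{|z|^{2-2p}}{|z-z'||z+z'|}\lesssim|z|^{d-2p}.
\]
So the proportions of non-isolated frequencies in the dyadic shells have summable integrals over $A$, and they tend to zero for almost every $A$.

For $d=2$ we use Sarnak's theorem \cite{Sarnak}. For almost every flat torus, list the values $|\xi|^2$ once for each pair $\pm\xi$ and rescale them to unit mean spacing. Then the number of ordered pairs of distinct indices up to $N$ whose values differ by at most $a$ is $(2a+o(1))N$. For unit area the mean spacing before rescaling is $8\pi$. With $a=4/(8\pi)$, the non-isolated frequencies for $p=1$ have upper density at most $1/\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampling}]
We use a relative perturbation argument of the type developed in \cite{JW}. Fix a profile with simple spectrum, and let $\mathcal E=\cR^{(h;M)}-\cR$,
\[
\Lambda_\ell=\max\{|\cR-\lambda_\ell|,\delta_\ell\},\qquad\eta_\ell=\|\Lambda_\ell^{-1/2}\mathcal E\Lambda_\ell^{-1/2}\| .
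\]
On the circle $|z-\lambda_\ell|=\delta_\ell/2$ we have $\|\Lambda_\ell(\cR-z)^{-1}\|\le2$. If $\eta_\ell\le\frac14$, the Neumann series shows that this circle avoids the spectrum of $\cR+t\mathcal E$ for $0\le t\le1$, and that the resolvents at $t=0$ and $t=1$ differ by at most $8\eta_\ell/\delta_\ell$. By continuity in $t$, the circle encloses exactly the $\ell$-th eigenvalue. The spectral projections differ by at most $4\eta_\ell$, so $\min_\pm\|\phi_\ell^{(h;M)}\pm\phi_\ell\|\le6\eta_\ell$.

Let $\eta_\ell^0$ be the value of $\eta_\ell$ for $h=0$, so that $\eta_\ell\le\eta_\ell^0+\|\cR^{(h;M)}-\cR^{(0;M)}\|/\delta_\ell$. Since $\|\phi_i\|_{H^1}\lesssim i^{1/d}$,
\[
\E\|\kappa-\Pi_h\kappa\|^2\lesssim\sum_i\lambda_i(hi^{1/d})^{2s}\le C_sh^{2s},\qquad\text{and hence}\quad\E\|\cR^{(h;M)}-\cR^{(0;M)}\|\le C_sh^s .
\]
The Gaussian fourth moment formula gives $\E(\eta^0_\ell)^2\le2r_\ell^2/M$ with $r_\ell=\tr(\Lambda_\ell^{-1}\cR)$. The indices outside $[\ell/C,C\ell]$ contribute $O(\ell)$ to $r_\ell$. For the other indices $i\neq\ell$, the distance $|\lambda_i-\lambda_\ell|$ is a sum of $|i-\ell|$ consecutive gaps. The inequality between the harmonic and arithmetic means, followed by Young's convolution inequality, yields
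\[
r_\ell\lesssim\ell+\sum_{i\le CL}\frac{\lambda_i/\delta_i}{1+|i-\ell|},\qquad\sum_{\ell\le L}r_\ell^2\lesssim L^3+G^2(CL)\log^2L .
\]
Theorem~\ref{thm:GH} and Markov's inequality now give $\max_{\ell\le L}\eta_\ell\le\varepsilon/6$ with probability at least $1-\tau$.

For the lower bound, Proposition~\ref{prop:torus} provides, with probability at least $\frac34$, an index $\ell<L$ with $\lambda_\ell-\lambda_{\ell+1}\lesssim L^{-\gamma}\lambda_\ell$. Let $U$ be the rotation by the angle $3\varepsilon$ in the plane of $\phi_\ell,\phi_{\ell+1}$. The Kullback-Leibler divergence between $M$ samples with covariance $U\cR U^*$ and $M$ samples with covariance $\cR$ is
\[
\frac M2\sin^2(3\varepsilon)\frac{(\lambda_\ell-\lambda_{\ell+1})^2}{\lambda_\ell\lambda_{\ell+1}}\lesssim M\varepsilon^2L^{-2\gamma}.
\]
For small $c$, Pinsker's inequality bounds the total variation distance by $\frac13$. The events that $\phi_\ell^{(0;M)}$ is within $\varepsilon$ of $\pm\phi_\ell$ and within $\varepsilon$ of $\pm U\phi_\ell$ are disjoint. By equivariance of the empirical covariance, the first has the same probability under $\cR$ as the second has under $U\cR U^*$. This probability is therefore at most $\frac23$. So the error exceeds $\varepsilon$ with probability at least $\frac34\cdot\frac13=\frac14$.
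\end{proof}

\end{document}
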